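# Shape derivatives for non-smooth fully nonlinear elliptic PDEs: existence in the plane and for Bellman equations, counterexamples in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the solution of the Dirichlet problem for $-F(D^2y,\nabla y,y,x)=f$ depends on a $C^2$ domain in $\mathbb R^n$. Here $F$ is uniformly elliptic, non-increasing in $y$, and Lipschitz and directionally differentiable in $(D^2y,\nabla y,y)$, and $f\in L^p$ with $p>n$. In the plane, the directional shape derivative exists for every such operator. In any dimension it exists for Bellman operators with continuous leading coefficients, and it is the largest viscosity solution of the linearized problem. For planar equations $F(D^2y)=\text{const}$, the derivative exists and is linear at every domain other than an ellipse, without any differentiability assumption on $F$.

In every dimension $n\ge3$ the general statement is false. We give a piecewise linear Isaacs operator with constant coefficients and a Lipschitz source for which the state in the unit ball is $C^\infty$, but has no one-sided derivative along a family of ellipsoids. The derivative also fails to exist for a $C^\infty$ operator with a bounded source. In the cases covered by the positive results, we derive necessary conditions for locally optimal shapes.

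## 1. Introduction

An optimal design problem asks for a subdomain $\Omega$ of a bounded hold-all domain $D\subset\mathbb R^n$ that minimizes a cost $\mathcal J(\Omega,y_\Omega)$, where the state $y_\Omega$ solves a boundary value problem in $\Omega$. First-order conditions rest on the derivative of the state with respect to the domain [10, 21].

In the functional variational approach (FVA) [17], shapes are sublevel sets $\Omega_g=\{x\in D:g(x)<0\}$ of functions in
$$\mathcal F=\{g\in C^2(\bar D):\ |g|+|\nabla g|>0\text{ in }\bar D,\ \ g>0\text{ on }\partial D,\ \ \Omega_g\neq\emptyset\}.$$
If $\mathcal S(g)$ denotes the state in $\Omega_g$, the object of interest is
$$\mathcal S'(g;h)=\lim_{\lambda\searrow0}\frac{\mathcal S(g+\lambda h)-\mathcal S(g)}{\lambda}.\tag{1.1}$$

Betz [3] proved that this limit exists for $-\Delta y+\beta(y)=f$ in the plane. In that work $\beta$ is monotone, locally Lipschitz and directionally differentiable, $f\in L^p$ with $p>2$, and $h\in\mathcal F$ vanishes somewhere on each boundary curve. The proof needs neither the implicit function theorem nor derivatives of $f$. The dimension enters mainly through a parametrization of the boundary.

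This suggests a general principle: a directionally differentiable elliptic equation should have a directionally differentiable state, in any dimension. The *main aim of this paper* is to decide whether this holds when the principal part itself is non-smooth. We consider
$$-F(D^2y,\nabla y,y,x)=f\quad\text{in }\Omega_g,\qquad y=0\quad\text{on }\partial\Omega_g,\tag{1.2}$$
where $f\in L^p(D)$ with $n<p<\infty$, and $F$ is uniformly elliptic, Lipschitz and non-increasing in $y$ (Assumption 2.1). This class contains the Bellman equations of stochastic control and the Isaacs equations of stochastic games. The answer depends on both dimension and convexity.

1. **The principle holds in the plane** (Theorem 3.7). No convexity is needed, and $F$ may be merely measurable in $x$.
2. **It holds in every dimension for Bellman operators** with continuous leading coefficients, to which non-convex lower order terms may be added (Theorem 3.7). The linearized problem can have several solutions, and the shape derivative is the largest one.
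3. **In the plane, the non-smoothness of an equation $F(D^2y)=\text{const}$ affects the first derivative only at ellipses.** At every other $C^2$ domain a linear Hadamard formula holds, even if $F$ is not directionally differentiable (Theorem 3.8).
4. **The principle fails for every $n\ge3$** (Theorem 4.1). A counterexample is
$$-\Delta y-22\operatorname{med}(\partial_{11}y,\partial_{22}y,\partial_{33}y)=f$$
in the unit ball, where $\operatorname{med}$ is the median, $f$ is a suitable Lipschitz function and $y$ is $C^\infty$. Another has a $C^\infty$ operator and a bounded source. So each of the two kinds of roughness allowed in [3] can destroy the derivative by itself. A third example, for a Bellman equation, has a linear linearized equation and a nonlinear shape derivative.

The positive results lead to necessary conditions for locally optimal shapes (Theorem 5.1).

We now compare with earlier work. Shape sensitivity for non-smooth problems has mostly been studied for variational inequalities [11, 21]. For level set calculus we refer to [15, 23]. We are not aware of an earlier existence result for (1.1) with a non-smooth fully nonlinear operator.

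From [3] we take the idea of controlling the difference quotient in $\Omega_g\cap\Omega_{g+\lambda h}$ by its boundary values. We estimate these with Krylov's boundary estimate. Convexity and order structure have been used to differentiate solution maps of obstacle problems [6, 4]. The quasiregularity argument in Theorem 3.8 is known from regularity theory; see [1].

The counterexamples exploit the phenomenon discovered by Nadirashvili [19] (see also Safonov [20]): for $n\ge3$, linear non-divergence equations with measurable coefficients can lack uniqueness. We do not use their examples, because our coefficients must be generated by the Hessian of a state. We give a direct construction with three diagonal coefficient matrices. It is an iterated laminate in the spirit of [18, 7].

### Outline of the paper

Section 2 recalls the estimates that we use. Section 3 proves the positive results and Section 4 constructs the counterexamples. Section 5 treats optimality conditions. Section 6 relates the results to the speed method.

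### Notation

We write $F[u]=F(D^2u,\nabla u,u,\cdot)$ and $A:M=\operatorname{tr}(AM)$. The outer unit normal is $\nu$. For a fixed $\Lambda\ge1$, the Pucci operators $\mathcal M^+(M)$ and $\mathcal M^-(M)$ are the maximum and the minimum of $A:M$ over $\Lambda^{-1}I\le A\le\Lambda I$.

The class $\mathcal L$ consists of the operators $L=A:D^2+b\cdot\nabla-c$ with measurable coefficients satisfying $\Lambda^{-1}I\le A\le\Lambda I$, $|b|\le\Lambda$ and $0\le c\le\Lambda$. A *box* is a product of bounded open intervals.

## 2. Preliminaries

The following assumption holds throughout.

**Assumption 2.1.** The function $F(M,\xi,r,x)$ is measurable in $x$ and non-increasing in $r$. It satisfies $F(0,0,0,x)=0$ and, for all arguments,
$$F(M,\xi,r,x)-F(N,\eta,s,x)\le\mathcal M^+(M-N)+\Lambda|\xi-\eta|+\Lambda|r-s|.$$

Exchanging the arguments gives the corresponding lower bound with $\mathcal M^-$. Hence, for $u,v\in W^{2,n}_{\rm loc}$,
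$$F[u]-F[v]=L(u-v)\quad\text{for some }L\in\mathcal L.\tag{2.1}$$

Viscosity solutions are understood in the $L^n$ sense of [5], that is, with test functions in $W^{2,n}_{\rm loc}$. A function in $W^{2,n}_{\rm loc}$ that solves the equation almost everywhere is a viscosity solution. On a $C^2$ domain, (1.2) always has a viscosity solution that is continuous up to the boundary [8].

**Proposition 2.2** ([5, Prop. 3.3, Thm. 3.8]). *Let $O\subset D$ be open, and let $G$ and $G_k$ satisfy Assumption 2.1.*

*(i) Let $u\in C(\bar O)$ satisfy $G[u]\ge0$ in the viscosity sense, and let $v\in W^{2,n}_{\rm loc}(O)\cap C(\bar O)$. Then*
$$u-v\le\max_{\partial O}(u-v)^++C\|G[v]^+\|_{L^n(O)},\qquad C=C(n,\Lambda,D).$$
*The symmetric statement holds for supersolutions.*

*(ii) Suppose that $G_k(\cdot,x)\to G(\cdot,x)$ pointwise for a.e. $x$. Then locally uniform limits of viscosity solutions of $G_k[u]=0$ are viscosity solutions of $G[u]=0$.*

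Part (i) is the Aleksandrov–Bakelman–Pucci estimate for $u-v$ on $\{u>v\}$. In part (ii), the $L^n$ convergence on test functions required in [5] follows by dominated convergence.

**Proposition 2.3.** *Let $g\in\mathcal F$, $L\in\mathcal L$ and $u\in W^{2,n}_{\rm loc}(\Omega_g)\cap C(\bar\Omega_g)$. The constants below do not depend on $L$.*

*(i)* [9, Cor. 9.29] *If $Lu=0$ and $u=\phi$ on $\partial\Omega_g$, with $\phi\in C^2(\bar D)$, then a Hölder norm of $u$ on $\bar\Omega_g$ is bounded by $C\|\phi\|_{C^2}$.*

*(ii)* ([12]; for unbounded data [14, 16]) *Let $Lu\in L^p$ and $u=0$ on $\partial\Omega_g$. Then there is $m\in C(\partial\Omega_g)$ with $|m|\le C\|Lu\|_{L^p}$ and*
$$|u(x)-m(z)g(x)|\le C\|Lu\|_{L^p}|x-z|^{1+\alpha}\qquad(x\in\bar\Omega_g,\ z\in\partial\Omega_g).\tag{2.2}$$
*Thus $m=\partial_\nu u/|\nabla g|$. The constants $C$ and $\alpha\in(0,1)$ are locally uniform in $g\in\mathcal F$.*

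*(iii)* ([13, Ch. 3], [22]) *Let $n=2$. If $u\in H^2\cap H^1_0(\Omega_g)$, then $\|u\|_{H^2}\le C\|Lu\|_{L^2}$. Without boundary conditions, for $O\subset\subset O'\subset\subset\Omega_g$,*
$$\|u\|_{H^2(O)}\le C\big(\|Lu\|_{L^2(O')}+\|u\|_{L^2(O')}\big).\tag{2.3}$$

## 3. The Dirichlet problem

**Assumption 3.1.** One of the following holds.

**(P)** $n=2$.

**(B)** $F=F_1+F_2$, where $F_1$ is convex in $(M,\xi,r)$, while $F_2$ does not depend on $M$ and is Lipschitz in $(\xi,r)$, uniformly in $x$. Moreover, for some modulus of continuity $\varpi$,
$$|F(M,0,0,x)-F(M,0,0,x')|\le\varpi(|x-x'|)\,|M|.$$

Case (B) contains every supremum of operators in $\mathcal L$ with equicontinuous leading coefficients. It also contains the equation of [3], in any dimension. For this, one moves $\beta(0)$ into $f$ and truncates $\beta$ outside the a priori range of the states.

**Lemma 3.2.** *Let Assumption 3.1 hold, and let $g\in\mathcal F$ and $\phi\in C^2(\bar D)$. Then $-F[y]=f$ has a unique solution $y^\phi\in W^{2,n}(\Omega_g)$ with $y^\phi=\phi$ on $\partial\Omega_g$.*

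*Proof.* Uniqueness follows from (2.1) and the maximum principle. In case (B), existence in $W^{2,p}$ is [24, Thm. 4.6].

In case (P), consider the maps $u\mapsto(1-t)\Delta u+tF[u]$, $t\in[0,1]$, from $\phi+H^2\cap H_0^1$ to $L^2$. By (2.1) and Proposition 2.3(iii), they are bi-Lipschitz onto their images, uniformly in $t$. The map for $t=0$ is onto. The contraction principle carries surjectivity to $t=1$ in steps of fixed length. ∎

We define $\mathcal S(g)$ as the solution with zero boundary values, extended by zero to $D$. For the rest of this section we fix $g\in\mathcal F$ and an arbitrary $h\in C^2(\bar D)$. For small $\lambda>0$ we have $g_\lambda=g+\lambda h\in\mathcal F$, and we put
$$\Omega=\Omega_g,\quad\Omega_\lambda=\Omega_{g_\lambda},\quad\omega_\lambda=\Omega\cap\Omega_\lambda,\quad y=\mathcal S(g),\quad y_\lambda=\mathcal S(g_\lambda),\quad q_\lambda=\frac{y_\lambda-y}{\lambda}.$$
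By (2.1) with $v=0$, Proposition 2.3(ii) applies to $y$ and $y_\lambda$. We call the resulting boundary functions $m$ and $m_\lambda$.

### 3.1. Continuity properties of $\mathcal S$

**Lemma 3.3.** *We have $\|q_\lambda\|_{L^\infty(D)}\le C$. For each $x\in\partial\omega_\lambda$ there is $z\in\partial\Omega$ with*
$$|x-z|\le C\lambda,\qquad|q_\lambda(x)-m(z)h(z)|\le C\lambda^{\alpha/2}.$$

*Proof.* Let $x$ lie in $\partial\omega_\lambda$ or in the symmetric difference of $\Omega$ and $\Omega_\lambda$. Then $|g(x)|+|g_\lambda(x)|\le C\lambda$. Hence there are points $z\in\partial\Omega$ and $z_\lambda\in\partial\Omega_\lambda$ within distance $C\lambda$ of $x$. By (2.2), $|y(x)|+|y_\lambda(x)|\le C\lambda$. The maximum principle in $\omega_\lambda$ gives the first claim.

The point $x'=z-\sqrt\lambda\,\nu(z)$ lies in $\omega_\lambda$, and $|g(x')|\ge c\sqrt\lambda$. The first claim and (2.2) give
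$$|m_\lambda(z_\lambda)g_\lambda(x')-m(z)g(x')|\le C\lambda^{(1+\alpha)/2}.$$
Therefore $|m_\lambda(z_\lambda)-m(z)|\le C\lambda^{\alpha/2}$. For $x\in\partial\omega_\lambda$ we apply (2.2) once more and obtain
$$y_\lambda(x)-y(x)=m_\lambda(z_\lambda)g_\lambda(x)-m(z)g(x)+O(\lambda^{1+\alpha})=\lambda m(z)h(z)+O(\lambda^{1+\alpha/2}).\qquad∎$$

### 3.2. Directional differentiability of $\mathcal S$

We first replace the variation of the domain by a variation of the boundary values. For $\phi\in C^2(\bar D)$ put
$$Q_\lambda\phi=\frac{y^{\lambda\phi}-y}{\lambda}\quad\text{in }\bar\Omega.$$
By the maximum principle,
$$\|Q_\lambda\phi-Q_\lambda\phi'\|_{C(\bar\Omega)}\le\|\phi-\phi'\|_{C(\partial\Omega)}.\tag{3.1}$$
So $Q_\lambda$ extends to an order preserving map $C(\partial\Omega)\to C(\bar\Omega)$ that satisfies (3.1).

**Proposition 3.4.** *We have $\|q_\lambda-Q_\lambda(mh)\|_{C(\bar\omega_\lambda)}\to0$ as $\lambda\searrow0$.*

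*Proof.* Fix $\phi\in C^2(\bar D)$. By (2.1) and Proposition 2.3(i), the functions $Q_\lambda\phi$ are equicontinuous on $\bar\Omega$. Lemma 3.3 therefore gives
$$|q_\lambda-Q_\lambda\phi|\le\|mh-\phi\|_{C(\partial\Omega)}+o(1)\quad\text{on }\partial\omega_\lambda.$$
The function $q_\lambda-Q_\lambda\phi=(y_\lambda-y^{\lambda\phi})/\lambda$ is annihilated in $\omega_\lambda$ by some $L\in\mathcal L$. So the same bound holds in $\omega_\lambda$. Now let $\phi\to mh$ and use (3.1). ∎

Write $Y=(D^2y,\nabla y,y)$ and, for $X=(M,\xi,r)$,
$$F_\lambda(X,x)=\frac{F(Y(x)+\lambda X,x)-F(Y(x),x)}{\lambda}.$$
We need directional differentiability only along the state:
$$G(X,x):=\lim_{\lambda\searrow0}F_\lambda(X,x)\ \text{ exists for a.e. }x\in\Omega\text{ and all }X.\tag{3.2}$$
Both $F_\lambda$ and $G$ satisfy Assumption 2.1, and $G$ is positively homogeneous in $X$. The linearized problem is
$$G[q]=0\quad\text{in }\Omega,\qquad q=\phi\quad\text{on }\partial\Omega.\tag{3.3}$$

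**Proposition 3.5.** *Assume (P) and (3.2), and let $\phi\in C(\partial\Omega)$. Then $Q_\lambda\phi$ converges uniformly to the unique solution $Q\phi\in H^2_{\rm loc}(\Omega)\cap C(\bar\Omega)$ of (3.3).*

*Proof.* For $\phi\in C^2(\bar D)$, Lemma 3.2 applied to $G$ gives a solution $q\in H^2(\Omega)$. By dominated convergence, $F_\lambda[q]\to G[q]=0$ in $L^2$. Since $F_\lambda[Q_\lambda\phi]=0$, Proposition 2.3(iii) shows that $Q_\lambda\phi\to q$ in $H^2(\Omega)$, and hence uniformly.

Continuous data are handled by approximation, using (3.1) and (2.3). Uniqueness follows from the maximum principle. ∎

For $n\ge3$, problem (3.3) may have no strong solution and several viscosity solutions. Convexity selects one of them.

**Proposition 3.6.** *Assume (B) and (3.2), and let $\phi\in C(\partial\Omega)$. Then (3.3) has a largest viscosity solution $Q\phi\in C(\bar\Omega)$, and $Q_\lambda\phi\to Q\phi$ uniformly.*

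*Proof.* First let $\phi\in C^2(\bar D)$. Put $v_\lambda=Q_\lambda\phi$ and $R=\|\phi\|_\infty$. The functions $v_\lambda$ are equicontinuous, are bounded by $R$, and solve $F_\lambda[v_\lambda]=0$. By Proposition 2.2(ii), each of their cluster points $q$ as $\lambda\searrow0$ is a viscosity solution of (3.3).

We claim that every viscosity solution $u\in C(\bar\Omega)$ of $G[u]=0$ satisfies
$$u\le q+\max_{\partial\Omega}(u-\phi)^+.\tag{3.4}$$

Fix $\delta>0$ with $4\delta R\le1$, and set
$$\rho_\lambda(x)=\sup_{M,\ \xi,\ |r|\le R}\Big((G-F_\lambda)(M,\xi,r,x)-\delta\Lambda^{-1}|\xi|^2\Big)\ge0.$$
The difference quotients of the convex function $F_1$ lie above its directional derivative. Hence $G-F_\lambda$ is bounded from above by the corresponding difference for $F_2$. That difference does not depend on $M$ and is at most $C(|\xi|+|r|)$. For a.e. $x$ it tends to zero locally uniformly in $(\xi,r)$. Only a bounded set of $\xi$ matters in the supremum, so $\rho_\lambda$ is bounded uniformly in $\lambda$ and tends to zero a.e. In particular, $\|\rho_\lambda\|_{L^n}\to0$.

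Let $P=v_\lambda-\delta v_\lambda^2$ and $t=1-2\delta v_\lambda\in[\frac12,2]$. Then
$$D^2P=tD^2v_\lambda-2\delta\,\nabla v_\lambda\otimes\nabla v_\lambda,\qquad\nabla P=t\nabla v_\lambda,\qquad P\ge tv_\lambda.$$
Ellipticity, homogeneity and monotonicity in $r$ give
$$G[P]\le t\,G[v_\lambda]-2\delta\Lambda^{-1}|\nabla v_\lambda|^2\le2\rho_\lambda.$$
By Proposition 2.2(i),
$$u\le v_\lambda+\max_{\partial\Omega}(u-\phi)^++\delta R^2+C\|\rho_\lambda\|_{L^n}.$$
Let $\lambda\to0$ along the subsequence defining $q$, and then let $\delta\to0$. This proves (3.4).

Every cluster point is thus the largest solution of (3.3), so the whole family converges. For continuous $\phi$, convergence follows from (3.1). The limit is a viscosity solution by Proposition 2.2(ii), and it inherits (3.4). ∎

**Theorem 3.7.** *Let Assumption 3.1 and (3.2) hold. For every $h\in C^2(\bar D)$, the limit (1.1) exists in $L^r(D)$ for all $r<\infty$. It vanishes outside $\Omega$, and in $\Omega$ it equals*
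$$q=Q\Big(\frac{\partial_\nu y}{|\nabla g|}\,h\Big).$$
*Moreover, $\|q_\lambda-q\|_{C(\bar\omega_\lambda)}\to0$. In case (P), we also have $q_\lambda\to q$ in $H^2_{\rm loc}(\Omega)$.*

*Proof.* Propositions 3.4–3.6 give the uniform convergence on $\bar\omega_\lambda$. Outside $\omega_\lambda$, the functions $q_\lambda-q$ are uniformly bounded and vanish off a set of measure $O(\lambda)$. This gives convergence in $L^r(D)$.

In case (P), we have $F_\lambda[q_\lambda]=0$ in $\omega_\lambda$ and $F_\lambda[q]\to0$ in $L^2_{\rm loc}$. The last claim follows from (2.1) and (2.3). ∎

If $F_1$ is concave instead of convex, replacing $y$ by $-y$ gives the same result with the smallest viscosity solution.

### 3.3. Hadamard's formula in the plane

For autonomous planar equations, hypothesis (3.2) can be dropped and the derivative is linear, except at ellipses.

**Theorem 3.8.** *Let $n=2$, let $F=F(M)$ satisfy Assumption 2.1, and let $f$ be a non-zero constant. Suppose that $\Omega_g$ is connected and is not the interior of an ellipse. Then $\mathcal S$ is Gâteaux differentiable at $g$, with convergence as in Theorem 3.7. There are probability measures $\pi_x$ on $\partial\Omega$ such that*
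$$\mathcal S'(g;h)(x)=\int_{\partial\Omega}\frac{\partial_\nu y}{|\nabla g|}\,h\;d\pi_x\qquad(x\in\Omega,\ h\in C^2(\bar D)).\tag{3.5}$$

*Proof.* Put $\Xi(M)=\frac14(M_{11}-M_{22}-2iM_{12})$. The eigenvalues of $M$ are $\frac12\operatorname{tr}M\pm2|\Xi(M)|$. Since $t\mapsto F(M+tI)$ is an increasing bijection of $\mathbb R$, there is $H:\mathbb C\to\mathbb R$ with
$$-F(M)=f\iff\tfrac14\operatorname{tr}M=H(\Xi(M)).$$
Two solutions $M,N$ of this equation satisfy $\mathcal M^-(M-N)\le0\le\mathcal M^+(M-N)$. Hence $H$ is Lipschitz with constant $k=(\Lambda^2-1)/(\Lambda^2+1)<1$.

We may therefore replace $F$ by the uniformly elliptic operator $\frac14\operatorname{tr}M-H(\Xi(M))+H(0)$, and $f$ by $-H(0)$. This changes none of the states.

Spatial difference quotients of $y$ solve equations $Lu=0$, so (2.3) gives $y\in H^3_{\rm loc}$. Let $\Theta=y_{zz}=\Xi(D^2y)\in H^1_{\rm loc}$. The equation reads $y_{z\bar z}=H(\Theta)$. Since $H$ is real valued,
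$$|\Theta_{\bar z}|=|\partial_z(H\circ\Theta)|=\tfrac12|\nabla(H\circ\Theta)|\le\tfrac k2\big(|\Theta_z|+|\Theta_{\bar z}|\big).$$
Thus $|\Theta_{\bar z}|\le\frac k{2-k}|\Theta_z|$, and $\Theta$ is quasiregular.

If $\Theta$ were constant, $y$ would be a non-zero quadratic polynomial vanishing on $\partial\Omega$. Then $\partial\Omega$ would be an ellipse, which is excluded. So $\Theta$ is a non-constant holomorphic function composed with a quasiconformal homeomorphism. In particular, preimages of null sets under $\Theta$ are null sets [2, Chs. 3 and 5].

By Rademacher's theorem, $H$ is therefore differentiable at $\Theta(x)$ for a.e. $x$. So (3.2) holds with a linear operator $G=A(x):D^2$, and Theorem 3.7 applies. The map $Q$ is linear and positive, with $Q1=1$. The Riesz representation theorem gives (3.5). ∎

**Remark 3.9.** The exception is necessary. Take $F(M)=\operatorname{tr}M+\max(M_{11},M_{22})$, $f=2$ and $g=ax_1^2+bx_2^2-1$. Then $y(0)=(a+b+\min(a,b))^{-1}$, which is not differentiable at $a=b$.

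Pucci's operators have no exceptional domain, because they are linear near the definite Hessians that occur on ellipses. For them, (3.5) holds at every planar $C^2$ domain.

## 4. Loss of differentiability in dimension $n\ge3$

In this section $n\ge3$, $B$ is the unit ball, $D$ is the concentric ball of radius $3/2$, and
$$g=\tfrac12(|x|^2-1),\qquad h=x_2^2-\tfrac12x_1^2.$$
The sets $\Omega_\lambda=\Omega_{g+\lambda h}$ are ellipsoids. Let $y_\lambda$ be any viscosity solution of (1.2) in $\Omega_\lambda$. We write $\operatorname{med}M$ for the median of $M_{11},M_{22},M_{33}$. The operators below satisfy Assumption 2.1 with $\Lambda=24$.

**Theorem 4.1.**

*(i) Let $F(M)=\operatorname{tr}M+22\operatorname{med}M$. There is a Lipschitz function $f$ with the following properties. The state $y$ in $B$ belongs to $C^\infty(\bar B)$, and $F$ is differentiable at $D^2y(x)$ for a.e. $x$. Nevertheless, as $\lambda\searrow0$, the quotient $(y_\lambda-y)/\lambda$ converges neither at the origin nor in the sense of distributions.*

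*(ii) The same failure of convergence occurs for some uniformly elliptic $F=F(M)$ of class $C^\infty$ and some $f\in L^\infty(D)$, with $y\in C^{1,1}(\bar B)$.*

*(iii) Let $F(M)=\operatorname{tr}M+22\max_{i\le3}M_{ii}$. There is a Lipschitz function $f$ such that $y\in C^\infty(\bar B)$ and $F$ is differentiable at $D^2y(x)$ for a.e. $x$, but*
$$\mathcal S'(g;h)(0)+\mathcal S'(g;-h)(0)>0.$$

The proof starts from the polynomials
$$u_0=\tfrac12x_1^2-x_2^2=-h,\qquad v_0=x_1^2-\tfrac12x_2^2.$$
Note that $v_0$ touches $u_0$ from above at the origin. We perturb both slightly, so that they solve the same linear equation outside a small set. We then choose the state so that, on that set, the nonlinearity makes the first a subsolution along one sequence of values of $\lambda$, and the second a supersolution along another.

### 4.1. A laminate for a pair of functions

A *triple* is an element $\ell=(\ell_1,\ell_2,\ell_3)$ of $(\mathbb R^2)^3$. For an $\mathbb R^2$-valued function $\mathbf u$, we write $D^2\mathbf u=\ell$ if $\partial_{ii}\mathbf u=\ell_i$ for $i\le3$ and all other second derivatives vanish.

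A triple is *balanced, of colour $i$,* if
$$\ell_1+\ell_2+\ell_3+22\ell_i=0.$$
It is *active, with weights $a,b>0$,* if it is a permutation of
$$\big(\sigma,\ \tau,\ \theta(\sigma-\tau)\big),\qquad\sigma=(a,2b),\quad\tau=(-2a,-b),\quad|\theta|\le\tfrac19.$$
The Hessian of $\mathbf u_0=(u_0,v_0)$ is active with weights $(1,1)$.

We split an active triple in two steps, changing one entry at a time. First we write its third entry as a convex combination of $2(\sigma-\tau)$ and $2(\tau-\sigma)$. In the first of the two resulting triples we then split $\sigma$, and in the second we split $\tau$:
$$\sigma=\tfrac34(2\sigma+7\tau)+\tfrac14(-2\sigma-21\tau),\qquad\tau=\tfrac34(2\tau+7\sigma)+\tfrac14(-2\tau-21\sigma).$$
There are four outcomes.

| Triple | Type |
|---|---|
| $(2\sigma+7\tau,\ \tau,\ 2\sigma-2\tau)$ | active, weights $(6a,3b)$, $\theta=-\frac19$ |
| $(-2\sigma-21\tau,\ \tau,\ 2\sigma-2\tau)$ | balanced, colour 2 |
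| $(\sigma,\ 2\tau+7\sigma,\ 2\tau-2\sigma)$ | active, weights $(3a,6b)$, $\theta=\frac19$ |
| $(\sigma,\ -2\tau-21\sigma,\ 2\tau-2\sigma)$ | balanced, colour 1 |

In the first row the new vectors are $\sigma'=2\sigma-2\tau=(6a,6b)$ and $\tau'=2\sigma+7\tau=(-12a,-3b)$, with $\sigma'-\tau'=-9\tau$. In the third row they are $\sigma'=2\tau+7\sigma=(3a,12b)$ and $\tau'=2\tau-2\sigma=(-6a,-6b)$, with $\sigma'-\tau'=9\sigma$.

The active outcomes carry total mass $3/4$. In the balanced outcomes, the two components of each entry are bounded in modulus by $40a$ and $40b$, respectively.

The following standard construction realizes a splitting by a function.

**Lemma 4.2.** *Let $c=tc_1+(1-t)c_2$ be a convex combination of scalars or vectors. Let $K$ be a box, $e\in\mathbb R^n\setminus\{0\}$ and $\eta>0$. There is $\mathbf z\in C_c^\infty(K)$ with*
$$|\mathbf z|\le\eta,\qquad|D^2\mathbf z|\le|c_1-c_2|\,|e|^2+1,$$
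*such that $D^2\mathbf z=(c_j-c)\,e\otimes e$ on a set $K_j$, for $j=1,2$. The sets $K_1,K_2$ are finite unions of boxes whose closures are pairwise disjoint and lie in $K$. Their volumes differ from $t|K|$ and $(1-t)|K|$ by at most $\eta$.*

*Proof.* Mollify slightly the 1-periodic function that equals $1-t$ on $(0,t)$ and $-t$ on $(t,1)$. The result has mean zero, so it equals $S''$ for a smooth periodic function $S$. Let $\chi\in C_c^\infty(K;[0,1])$ equal $1$ on almost the whole volume of $K$. For large $N$, take
$$\mathbf z=(c_1-c_2)\,\chi\,N^{-2}S(Ne\cdot x).$$
Finally, approximate from inside by boxes the two open sets on which $D^2\mathbf z$ has the required values. ∎

**Lemma 4.3.** *Let $\varepsilon>0$, $U_{-1}=B$ and $V_0=\emptyset$. There are smooth functions $\mathbf u_k=(u_k,v_k)$ and partitions $U_{k-1}=U_k\cup V_k\cup Z_k$, $k\ge0$, with the following properties.*

*(a) $U_k$ and $V_k$ consist of finitely many boxes, whose closures are pairwise disjoint and lie in $U_{k-1}$. Moreover, $|U_k|\le(4/5)^k|B|$.*

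*(b) For $k\ge1$, $\mathbf u_k-\mathbf u_{k-1}=\sum_K\mathbf z_K$. The sum runs over the boxes $K$ of $U_{k-1}$, with $\mathbf z_K\in C_c^\infty(K)$ and $|\mathbf z_K|\le2^{-k}\varepsilon$.*

*(c) $D^2\mathbf u_k$ is a constant active triple on each box of $U_k$, and a constant balanced triple on each box of $V_k$. For $k\ge1$ it arises from the triple of the parent box as in the table.*

*(d) $|Z_k|^{1/n}\max_{l\le k}\|D^2\mathbf u_l\|_\infty\le2^{-k}\varepsilon$.*

*Proof.* Choose $U_0$ so that it nearly fills $B$. On each box of $U_{k-1}$, carry out the two splittings by Lemma 4.2, with $e=e_i$ when the $i$-th entry is split. The resulting bound for $D^2\mathbf u_k$ does not depend on the parameters $\eta$. So (a), (b) and (d) hold once these are small enough. ∎

### 4.2. Barriers for the difference quotient

Put
$$\zeta(x)=c_0\big(|x-2e_1|^{-2\kappa}-(9/2)^{-\kappa}\big).$$
For large $\kappa$ we have $\mathcal M^-(D^2\zeta)\ge0$ in $D$. On $\partial B$, the function $\zeta$ is positive only where $x_1>1/8$. So for small $c_0>0$,
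$$\zeta\le\tfrac12(x_1^2+x_2^2)=v_0-u_0\quad\text{on }\partial B,\qquad\zeta(0)>0.\tag{4.1}$$

In each example we choose a function $w\in C^{1,1}(\mathbb R^n)$ that vanishes outside $B$, and set
$$\tilde y=w-g,\qquad f=-F(D^2\tilde y)\quad\text{in }D.$$
The state in $B$ is then $\tilde y|_B$. For small $\lambda\ne0$ of either sign, let
$$q_\lambda=\frac{y_\lambda-\tilde y}\lambda,\qquad F_\lambda[u]=\frac{F(D^2\tilde y+\lambda D^2u)-F(D^2\tilde y)}{\lambda}.$$
The operator $F_\lambda$ satisfies Assumption 2.1. In particular, $|F_\lambda[u]|\le C|D^2u|$. From now on in this section, $C$ depends only on $n$.

**Lemma 4.4.** *Let $u-u_0$ and $v-v_0$ belong to $C_c^\infty(B)$ and be bounded in modulus by $\varepsilon$. Then, in $\Omega_\lambda$,*
$$q_\lambda\ge u_0-2\varepsilon-C\|F_\lambda[u]^-\|_{L^n(B)}-o(1),$$
$$q_\lambda\le v_0-\zeta+2\varepsilon+C\|F_\lambda[v]^+\|_{L^n(B)}+o(1).$$
*The terms $o(1)$ tend to zero as $\lambda\to0$, independently of $u$ and $v$.*

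*Proof.* Since $\tilde y\in W^{2,\infty}$, the function $q_\lambda$ is a viscosity solution of $F_\lambda[q_\lambda]=0$. On $\partial\Omega_\lambda$ we have $g=\lambda u_0$ and $w=O(\lambda^2)$. Hence $q_\lambda=u_0+O(|\lambda|)$ there.

Compare $q_\lambda$ with $u$ and with $v-\zeta$ by Proposition 2.2(i). For the second comparison, use (4.1) and $F_\lambda[v-\zeta]\le F_\lambda[v]$. The set $\Omega_\lambda\setminus B$ has measure $O(|\lambda|)$, and $(u,v)=\mathbf u_0$ on it, so it contributes $o(1)$. ∎

### 4.3. Proof of Theorem 4.1

We identify vectors in $\mathbb R^3$ with diagonal matrices whose remaining entries vanish.

*Step 1. Stopping the laminate.* Let $k_0=0$. Given $k_s$, put $T_s=400\cdot6^{k_s}$, and choose $k_{s+1}>k_s$ with
$$3^{k_{s+1}}\ge T_s,\qquad T_s\,|U_{k_{s+1}}|^{1/n}\le\varepsilon.\tag{4.2}$$
The *$s$-weight* of an active box is its weight $a$ if $s$ is even, and its weight $b$ if $s$ is odd.

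Add to $\mathbf u_0$ the finitely many corrections $\mathbf z_K$ for which $K$ has $s$-weight less than $T_s$. Let $u^s$ be the first component of this sum for even $s$, and the second component for odd $s$. Thus $u^s$ differs by at most $\varepsilon$ from $u_0$ or $v_0$, respectively.

Call the maximal active boxes of $s$-weight at least $T_s$ *stopped*. They cover $U_{k_{s+1}}$, by (4.2). On a stopped box,
$$X_s:=(-1)^sD^2u^s/T_s\quad\text{is a permutation of}\quad c\,(1,-2,\vartheta),\qquad1\le c<6,\quad|\vartheta|\le\tfrac13.\tag{4.3}$$
At each point of $Z_k\cup V_k$, the Hessian $D^2u^s$ is a component of $D^2\mathbf u_l$ for some $l\le k$. So Lemma 4.3(d), (4.2) and (4.3) give
$$\|D^2u^s\|_{L^n(N_s)}\le C\varepsilon,\qquad N_s:=U_{k_{s+1}}\cup\bigcup_{k\le k_{s+1}}Z_k.\tag{4.4}$$

*Step 2. Offsets on the balanced boxes.* The boxes of $V_k$ with $k_s<k\le k_{s+1}$ are said to have *period $s$*. To each such box $R$, of colour $i$, we assign $Y_R\in\mathbb R^3$ as follows.

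- If $R$ lies in no stopped box, then $Y_R$ has the entry $0$ in position $i$, and the entries $100$ and $-100$ in the other positions.
- If $R$ lies in a stopped box, let $j$ be the position of the entry $c$ in (4.3), and pick $l\notin\{i,j\}$. Then $Y_R$ has the entry $0$ in position $i$, the entry $100$ in position $l$, and the entry $-\frac12$ in the remaining position.

In both cases the median of $Y_R$ is its $i$-th entry. Set
$$\Gamma_R(X)=\operatorname{tr}X+22\big(\operatorname{med}(Y_R+X)-\operatorname{med}Y_R\big).$$
Suppose that the entries of $X$ have modulus at most $\frac1{10}$, or at most $40$ in the first case. Then $Y_R+X$ is ordered like $Y_R$, with gaps of at least $\frac3{10}$. Hence
$$\Gamma_R(X)=\operatorname{tr}X+22X_i.\tag{4.5}$$

In the first case, (4.5) applies to $X_s$. Since the triple on $R$ is balanced, $\Gamma_R(X_s)=0$.

In the second case, the entries of $Y_R+X_s$ in positions $j$ and $l$ are both at least $c-\frac12$. Therefore
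$$\Gamma_R(X_s)\ge-\tfrac43c+22\big(c-\tfrac12\big)\ge9.\tag{4.6}$$

*Step 3. Proof of (i).* For each box $R$ of $V_k$, choose a smooth cut-off $\chi_R$ that equals $1$ on $R$. Its support should lie in $U_{k-1}$ and avoid all other boxes of $U_k\cup V_k$. Put
$$w=\sum_{s\ge0}(-1)^s\delta_s\sum_{R\text{ of period }s}\tfrac12\,\chi_R(x)\;x\cdot Y_Rx.$$
Here $1\ge\delta_0\ge\delta_1\ge\dots>0$ are so small that the $s$-th term has $C^s$ norm at most $2^{-s}$. Then $w$ is $C^\infty$ and $f$ is Lipschitz.

The median is odd and homogeneous, and it commutes with adding a constant to all three entries. So on a box $R$ of period $s'\le s$, where $D^2u^s$ is diagonal,
$$\lambda F_\lambda[u^s]=(-1)^{s'}\delta_{s'}\,\Gamma_R\big((-1)^{s'}\lambda D^2u^s/\delta_{s'}\big).\tag{4.7}$$

Take $\lambda=\lambda_s:=\delta_s/T_s$, which tends to zero. If $s'<s$, then $D^2u^s$ is a component of the balanced triple on $R$, and the entries of the argument of $\Gamma_R$ have modulus at most $40\cdot6^{k_s}/T_s=\frac1{10}$. So (4.7) vanishes, by (4.5). If $s'=s$, the argument is $X_s$, and Step 2 shows that $\Gamma_R(X_s)\ge0$. Hence
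$$(-1)^sF_{\lambda_s}[u^s]\ge0\quad\text{in }B\setminus N_s.$$
By (4.4) and Lemma 4.4,
$$q_{\lambda_s}\ge u_0-C\varepsilon-o(1)\quad(s\text{ even}),\qquad q_{\lambda_s}\le v_0-\zeta+C\varepsilon+o(1)\quad(s\text{ odd}).\tag{4.8}$$

We fix $\varepsilon$ at the outset so that $2C\varepsilon<\zeta(0)$. Since $u_0(0)=v_0(0)=0$, the even subsequence eventually exceeds the odd one by a fixed positive amount on a neighbourhood of the origin. This rules out both kinds of convergence.

It remains to make $F$ differentiable along the state. On each balanced box, the first three diagonal entries of $D^2\tilde y$ are distinct. The set $\bigcap_kU_k$ is null. Up to a null set, $Z=\bigcup_kZ_k$ is a countable union of disjoint open cubes contained in $Z$.

On each of these cubes place a rescaled copy of $\prod_i\exp(-1/(1-x_i^2))$. Choose the amplitudes positive and so small that the sum $w_*$ converges in every $C^k$. By analyticity, $\partial_{ii}w_*\ne\partial_{jj}w_*$ a.e. in $Z$ whenever $i\ne j$.

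For distinct $t$, the sets
$$\{x\in Z:(\partial_{ii}-\partial_{jj})(w+tw_*)(x)=0\}$$
are therefore disjoint up to null sets. So they are null for all but countably many $t$. We replace $w$ by $w+tw_*$, with a value of $t$ that works for all pairs $i\ne j$. Nothing changes on the balanced boxes, so (4.8) remains valid. This proves (i).

*Step 4. Proof of (ii).* Let $\operatorname{med}_*$ be the convolution of the median on $\mathbb R^3$ with an even non-negative mollifier supported in the ball of radius $\frac1{10}$. This function is odd and monotone, and it commutes with adding constants. It differs from the median by at most $\frac1{10}$. It equals the median wherever all gaps are at least $\frac3{10}$. With $\operatorname{med}_*$ in place of $\operatorname{med}$, (4.5) therefore still holds, and (4.6) holds with $6$ in place of $9$.

The vectors $\pm Y_R$ belong to a fixed finite list $Y^1,\dots,Y^N$. Choose widely spaced numbers $t_1,\dots,t_N>0$ and a smooth even map $\Sigma:\mathbb R\to\mathbb R^3$ with
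$$\Sigma(0)=0,\qquad\Sigma(t_l)=Y^l,\qquad|\Sigma'|\le\tfrac1{100}.$$
Define
$$F(M)=\operatorname{tr}M+22\operatorname{med}_*\big((M_{11},M_{22},M_{33})+\Sigma(M_{12})\big).$$
This operator is $C^\infty$, and the eigenvalues of $DF$ lie in $[\frac12,24]$.

Let $e=e_1+e_2+e_3$. Consider a box $R$ of $V_k$ of period $s$, and let $(-1)^sY_R=Y^l$. Lemma 4.2 gives $w_R\in C_c^\infty(R)$ with $D^2w_R=\pm t_l\,e\otimes e$ outside an exceptional subset of $R$ of arbitrarily small measure. The bound for $D^2w_R$ is independent of $R$. Hence $w=\sum_Rw_R$ is $C^{1,1}$ and $f$ is bounded.

We make the union of the exceptional subsets of $V_k$ so small that it satisfies the bound of Lemma 4.3(d). Adding these sets to $N_s$ then preserves (4.4).

On the rest of $R$, the first three diagonal entries of $D^2\tilde y$ coincide, and $\Sigma(\partial_{12}\tilde y)=(-1)^sY_R$. So (4.7) holds there with all $\delta_s=1$. With $\lambda_s=1/T_s$ we obtain (4.8) as before. This proves (ii).

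*Step 5. Proof of (iii).* Let $i(R)$ be the colour of the balanced box $R$. Put
$$w=\sum_R\delta_R\,\chi_R\,x_{i(R)}^2+tw_*,$$
where the numbers $\delta_R>0$ are so small that $w$ is $C^\infty$, and $t$ is chosen as in Step 3. Then $F$ is differentiable at $D^2\tilde y$ a.e. in $B$. On $R$ its gradient is $I+22\,e_{i(R)}\otimes e_{i(R)}$.

Let $\lambda>0$, and let $X$ be $D^2u_k$ or $-D^2v_k$. By convexity and balance,
$$F(D^2\tilde y+\lambda X)-F(D^2\tilde y)\ge0\quad\text{on }V_1\cup\dots\cup V_k.$$
On each box of $U_k$, $X$ is a positive multiple of a permutation of $(1,-2,\vartheta)$ with $|\vartheta|\le\frac13$. So $F(X)>0$, and the same difference is at least $-44\|D^2w\|_\infty$ there. On $Z_0\cup\dots\cup Z_k$ we use Lemma 4.3(d).

Since $|U_k|\to0$, for each $\lambda>0$ we can choose $k$ with
$$\|F_\lambda[u_k]^-\|_{L^n(B)}+\|F_{-\lambda}[v_k]^+\|_{L^n(B)}\le C\varepsilon.$$
Both one-sided derivatives exist by Theorem 3.7. Lemma 4.4 gives
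$$\mathcal S'(g;h)(0)\ge-C\varepsilon,\qquad\mathcal S'(g;-h)(0)\ge\zeta(0)-C\varepsilon.$$
Their sum is positive for small $\varepsilon$. ∎

**Remark 4.5.** All matrices in (4.7) are diagonal. For $n=3$, the failure of convergence in (i) therefore also occurs for the rotation invariant operator $\operatorname{tr}M+22\lambda_2(M)$, where $\lambda_2$ is the middle eigenvalue. We do not know whether a directionally differentiable operator $F(D^2y)$ can show this failure with a constant source.

## 5. Necessary optimality conditions for locally optimal shapes

Let $E\subset\subset D$, $J\in C^1(\mathbb R)$ and $\psi\in C(\bar D)$. We minimize
$$\mathcal J(\Omega,y_\Omega)=\int_\Omega\big(J(y_\Omega)+\psi\big)\,dx$$
over the $C^2$ domains with $E\subset\subset\Omega\subset\subset D$, subject to (1.2). Following [3], we call a shape *locally optimal* if it minimizes the cost among the admissible shapes whose boundaries are sufficiently close to its own in the Hausdorff distance. We write $dS$ for surface measure.

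**Theorem 5.1.** *Let $\Omega=\Omega_g$ be locally optimal, and let the hypotheses of Theorem 3.7 or Theorem 3.8 hold. Then*
$$\int_\Omega J'(y)\,Q(\varphi\,\partial_\nu y)\,dx\ge\int_{\partial\Omega}\big(J(0)+\psi\big)\varphi\,dS\qquad\forall\,\varphi\in C(\partial\Omega).\tag{5.1}$$

*(i) In the setting of Theorem 3.8, put $\mu=\int_\Omega J'(y(x))\,\pi_x\,dx$. Then (5.1) is equivalent to*
$$\partial_\nu y\;d\mu=\big(J(0)+\psi\big)\,dS\quad\text{on }\partial\Omega.\tag{5.2}$$

*(ii) Let $F$ be convex in $(M,\xi,r)$. Let $\mathcal P$ be the set of measures $\mu$ on $\partial\Omega$ with*
$$\int_{\partial\Omega}\phi\,d\mu\le\int_\Omega|J'(y)|\,Q\phi\,dx\qquad\forall\,\phi\in C(\partial\Omega).$$
*If $J'\ge0$, then (5.1) holds if and only if some $\mu\in\mathcal P$ satisfies (5.2). If $J'\le0$, then (5.1) holds if and only if every $\mu\in-\mathcal P$ satisfies (5.2).*

*(iii) If $F$ is convex in $(M,\xi,r)$, $J'<0$, and $\partial_\nu y$ vanishes nowhere, then $\mathcal S$ is Gâteaux differentiable at $g$.*

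*Proof.* Write the reduced cost as
$$j(g)=\int_D\big(J(\mathcal S(g))-J(0)\big)\,dx+\int_{\Omega_g}\big(J(0)+\psi\big)\,dx.$$
By Theorem 3.7 and the usual formula for the variation of a volume integral, $j'(g;h)$ is the left side of (5.1) minus the right side, with $\varphi=h/|\nabla g|$. For small $\lambda$, the shapes $\Omega_{g+\lambda h}$ are admissible, and their boundaries converge to $\partial\Omega$. Hence $j'(g;h)\ge0$. Density and (3.1) give (5.1).

Part (i) follows from the linearity of $Q$.

For (ii), a convex combination of solutions of a convex equation is a supersolution. So $\phi\mapsto y^\phi(x)$ is convex, and $\phi\mapsto Q\phi(x)$ is sublinear. By the Hahn–Banach theorem, $\mathcal P$ is non-empty, convex and weak-$*$ compact, and
$$\int_\Omega|J'(y)|\,Q\phi\,dx=\max_{\mu\in\mathcal P}\int_{\partial\Omega}\phi\,d\mu.$$
If $J'\ge0$, then (5.1) says that $(J(0)+\psi)\,dS$ cannot be separated from the compact convex set $\{\partial_\nu y\,d\mu:\mu\in\mathcal P\}$. This means that it belongs to that set.

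If $J'\le0$, then (5.1) says that
$$\int_{\partial\Omega}\varphi\,\partial_\nu y\,d\mu\ge\int_{\partial\Omega}\varphi\,\big(J(0)+\psi\big)\,dS$$
for all $\varphi$ and all $\mu\in-\mathcal P$. Testing with $\pm\varphi$ shows that this is equivalent to (5.2) for all such $\mu$.

For (iii), part (ii) shows that $\mathcal P$ has a single element. Hence $\int_\Omega|J'(y)|\,(Q\phi+Q(-\phi))\,dx=0$. The integrand is continuous and non-negative, so $Q$ is odd. An odd sublinear map is linear. ∎

## 6. Relation to the speed method

Let $\Phi_\lambda$ be the flow of a smooth vector field $W$ with compact support in $D$. Then $\Phi_\lambda(\Omega_g)=\Omega_{g_\lambda}$ with $g_\lambda=g\circ\Phi_\lambda^{-1}$. We have $g_\lambda\to g$ in $C^2$, and $(g_\lambda-g)/\lambda\to-\nabla g\cdot W$ uniformly.

These are the only properties of $g_\lambda$ used in Section 3, once the rate in Lemma 3.3 is replaced by $o(1)$. So Theorems 3.7 and 3.8 also hold for the speed method of [21], with the boundary condition $q=-\partial_\nu y\,(W\cdot\nu)$.

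The counterexamples carry over as well. The ellipsoids of Section 4 are the images of $B$ under the linear maps
$$\operatorname{diag}\big((1-\lambda)^{-1/2},\ (1+2\lambda)^{-1/2},\ 1,\dots,1\big).$$
These depend analytically on $\lambda$ and fix the origin. In Theorem 4.1(i) and (ii), the material derivative at the origin therefore does not exist either.
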